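# Seniority Constraints and Ruzsa–Szemerédi Graphs: The Cost of Treewidth in Workflow Satisfiability under ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Crampton, Crowston, Gutin, Jones and Ramanujan solve workflow satisfiability with seniority constraints in time $2^{O(kr)}n$. Here $k$ is the number of steps, $n$ the number of users, and $r$ the width of a given tree decomposition of the user hierarchy. We study how far this can be improved. Let $\mathrm{RS}(k,t)$ be the largest number of edges in a bipartite graph on $k+k$ vertices that is a union of at most $t$ induced matchings. Put $q=\max\{1,r/k\}$ and
$$E_\gamma=k\min\{k,r\}+\mathrm{RS}(k,kq^{\gamma})\log q .$$
For every fixed $\varepsilon\in(0,1)$, we give an algorithm with running time $2^{O(E_{1+\varepsilon})}n$, and we rule out time $2^{o(E_{1-\varepsilon})}n^{O(1)}$ under the Exponential Time Hypothesis (ETH). The lower bound holds for every polynomial-time computable $r=r(k)$ that exceeds an absolute constant and at most doubles from $k$ to $k+1$. Under these assumptions the best exponent is $\Theta(kr)$ for $r\le k$, and $\Theta(k^2\log r)$ for $r\ge k^{1+\delta}$ with $\delta>0$ fixed. In between there is a plateau: the exponent stays at $\Theta(k^2)$ when $r/k$ tends to infinity slowly enough.

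## 1 Introduction

Organizations often require that a piece of work be approved by someone senior to the person who did it. Such rules sit alongside authorization lists and requirements that certain steps be performed by the same user or by different users. The workflow satisfiability problem (WSP) asks whether the $k$ steps of a process can be assigned to its $n$ users without breaking any rule.

Crampton et al. [8] showed that the difficulty of this problem depends on the shape of the hierarchy. For arbitrary partial orders they ruled out time $f(k)n^{o(k/\log k)}$ under ETH. Given a tree decomposition of the Hasse diagram of width $r$, they solved the problem in time
$$O\big(nk4^k(r+2+3^{r+1})^k\big)=2^{O(kr)}n,$$
and they suggested that a more efficient algorithm might exist.

In this paper we show that the answer depends on how $r$ compares with $k$. Assume ETH, assume that a decomposition is given, and let $r=r(k)$ satisfy the regularity conditions stated in the abstract. The best exponent $g$ in a running time $2^{g}n^{O(1)}$ is then as follows, where $c_1>0$ is an absolute constant.

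| Range of $r$ | Best exponent |
|---|---|
| $r\le k$ | $\Theta(kr)$ |
| $k\le r\le k\,2^{c_1\log^* k}$ | $\Theta(k^2)$ |
| $r\ge k^{1+\delta}$, for fixed $\delta>0$ | $\Theta(k^2\log r)$ |

Thus the exponent in [8] has the right order for $r\le k$. Our algorithm improves it whenever $r/k\to\infty$.

One might expect the exponent for all $r\ge 2k$ to be $k^2\log(r/k)$, the cost of choosing $k$ members of a bag for each step. This would agree with the first and last rows, but the middle row shows that it is false. The growth beyond $k^2$ is governed by the Ruzsa–Szemerédi problem on dense unions of induced matchings. That problem is open, so we express both bounds in terms of its extremal function. They then have the same form throughout the range, and differ only in replacing $q^{1+\varepsilon}$ by $q^{1-\varepsilon}$ in its argument.

Section 2 defines the problem and discusses related work, and Sec. 3 collects preparatory results. Section 4 gives the algorithm. Section 5 states the lower bound, which is proved in the appendix, and derives the table.

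**Terminology and Notation for Graphs.** Graphs are finite and simple. A matching $M$ in a graph $G$ is *induced* if every edge of $G$ with both ends covered by $M$ belongs to $M$. Treewidth and vertex covers of a digraph refer to its underlying graph. Logarithms are binary, $\log^*$ is the iterated logarithm, and $[p]=\{1,\dots,p\}$.

## 2 Workflow Satisfiability

An instance of WSP$(=,\ne,<)$ consists of a set $S$ of $k$ steps, a partially ordered set $(U,<)$ of $n$ users, a list $L(s)\subseteq U$ for each step, and constraints of the forms $(=,s,s')$, $(\ne,s,s')$ and $(<,s,s')$. A *plan* is a map $\pi:S\to U$. It is *valid* if $\pi(s)\in L(s)$ for all $s$ and, for each constraint, $\pi(s)$ and $\pi(s')$ stand in the specified relation. We must decide whether a valid plan exists. In WSP$(<)$, only the third kind of constraint occurs.

The *reduced graph* $D$ is the Hasse diagram of $(U,<)$, directed upwards. As in [8], comparing two users takes constant time. Otherwise all comparisons can be tabulated first, in polynomial time.

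### 2.1 Constraint Graphs

Following [8], we merge steps that are required to be equal and intersect their lists. We reject if another constraint then relates a step to itself. This leaves at most $k$ steps. The *constraint graph* on these steps has an edge for each $\ne$-constraint and an arc from $s$ to $s'$ for each constraint $(<,s,s')$.

### 2.2 Related Work

Wang and Li [22] began the parameterized study of WSP. Up to polynomial factors, WSP takes time $2^k$ for regular constraints [10] and $2^{k\log k}$ for user-independent constraints [7]. Gutin and Wahlström [13] proved both bounds optimal under the Strong ETH. Hierarchies formed by nested equivalence relations are treated in [9]. These classes do not include seniority constraints. For those, we know of no published improvement on the bound of [8], and no published lower bound that grows with $r$.

We use several existing ideas.

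- The coloring and grouping in Lemmas 6 and 7 adapt those of Cygan et al. [11, Sec. 3.1].
- Routing a formula through a prescribed constraint graph is in the spirit of Marx [17].
- Birk, Linial and Meshulam [6] used induced matchings to share a communication channel, and our second reduction uses them in the same way.
- Retaining only representative partial solutions goes back to Monien [18].

Bansal and Williams [3] used triangle removal to speed up Boolean matrix multiplication. Running times expressed through *ordered* Ruzsa–Szemerédi graphs occur in dynamic matching [5, 2], and the matchings in our Lemma 4 form such a graph. Pratt [19] converts ordered graphs into ordinary ones by taking powers. We need to preserve the number of vertices, so we use a different conversion.

## 3 Tree Decompositions and Induced Matchings

A *tree decomposition* of $D$ assigns a bag $\mathcal B_i\subseteq U$ to each node $i$ of a tree. The ends of each arc must share a bag, and the bags containing any one user must form a nonempty subtree. The *width* is the largest bag size minus one.

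A rooted decomposition is *nice* if each internal node is of one of three kinds. An *introduce* node adds one user to the bag of its only child. A *forget* node removes one. A *join* node has two children with the same bag as its own. A decomposition of width $r$ with $O(n)$ nodes can be made nice in time $r^{O(1)}n$, keeping width $r$ and $O(n)$ nodes [16]. By adding forget nodes, we make the root bag empty.

Let $U_i$ be the set of users that occur in bags below $i$ but not in $\mathcal B_i$. The following is a form of the separator lemma of [8].

**Lemma 1.** *If exactly one of $u,v$ lies in $U_i$, then $u<v$ if and only if $u\le h\le v$ for some $h\in\mathcal B_i$.*

*Proof.* All neighbors of $U_i$ lie in $U_i\cup\mathcal B_i$, so every directed path from $u$ to $v$ meets $\mathcal B_i$. The converse follows from transitivity and $u\neq v$. ∎

**Definition 1.** For an integer $k\ge1$ and a real $t\ge1$, let $\mathrm{RS}(k,t)$ be the largest number of edges in a bipartite graph with $k$ vertices on each side whose edges can be partitioned into at most $t$ induced matchings. For $r\ge1$ and $\gamma>0$, put
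$$q=\max\{1,r/k\},\qquad E_\gamma(k,r)=k\min\{k,r\}+\mathrm{RS}(k,kq^\gamma)\log q .$$

**Lemma 2.** *The function $\mathrm{RS}$ is nondecreasing in both arguments, and:*

*(a) $k\le \mathrm{RS}(k,t)\le k^2$, with equality on the right if $t\ge k^2$;*

*(b) $\mathrm{RS}(k,\lambda t)\le2\lambda\,\mathrm{RS}(k,t)$ for $\lambda\ge1$;*

*(c) $\mathrm{RS}(p,t)/p^2\ge \mathrm{RS}(k,t)/k^2$ for $p\le k$.*

*Proof.* Monotonicity is immediate. For (a), consider a perfect matching and a complete bipartite graph. For (b), keep the $\lfloor t\rfloor\ge t/2$ largest matchings. For (c), restrict to $p$ random vertices on each side. ∎

In particular,
$$E_\gamma(k,r)\ge k\big(\min\{k,r\}+\log q\big).\tag{1}$$

We need two published estimates.

**Lemma 3.** *(a) (Ruzsa and Szemerédi [20]; quantitative form by Fox [12].) There is $c_0>0$ such that $\mathrm{RS}(k,k)\le k^22^{-c_0\log^*k}$ for all large $k$.*

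*(b) (Alon, Moitra and Sudakov [1].) For every fixed $\delta>0$, $\mathrm{RS}(k,k^{1+\delta})=\Omega(k^2)$.*

Part (a) is the usual consequence of Fox's triangle removal bound; see [1, Sec. 3.1]. For (b), take a bipartite subgraph containing at least half the edges of the nearly complete graph in [1, Theorem 2.6], and use Lemma 2 to adjust the number of vertices.

Since $E_\gamma$ is nondecreasing in $\gamma$, it suffices to prove our theorems for rational $\varepsilon$.

## 4 FPT Algorithm for Large Treewidth

**Theorem 1.** *Fix $\varepsilon\in(0,1)$. Given an instance of* WSP$(=,\ne,<)$ *and a tree decomposition of its reduced graph of width $r\ge1$ with $O(n)$ nodes, we can solve the instance in time $2^{O(E_{1+\varepsilon}(k,r))}n$.*

For $r\le2k$, this follows from the $2^{O(kr)}n$ algorithm of [8]. We therefore assume $q=r/k>2$, and write $E=E_{1+\varepsilon}(k,r)$. Hidden constants may depend on $\varepsilon$. By (1), factors polynomial in $k$ and $r$ are $2^{O(E)}$.

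We first describe the idea. A seniority constraint that crosses a bag needs a witness in the bag, and naming a witness for each constraint is expensive. However, once we have recorded that a step lies below a user $h$, that record serves every constraint leaving the step that has $h$ as a witness. For each constraint we then need only one bit, saying which end holds the record. If many records are still required, we find a dense union of induced matchings.

**Definition 2.** Let $G$ be a bipartite graph with vertex set $V$, and let $H$ be a set. A *labeling* assigns a set $X(v)\subseteq H$ to each $v\in V$. The *witnesses* of an edge $vv'$ are the elements of $X(v)\cap X(v')$. The labeling is *good* if every edge has a witness.

A *certificate* consists of a set $Z\subseteq V\times H$ and a choice of one end of each edge as its *owner*. Write $Z(v)=\{h:(v,h)\in Z\}$. The label $X(v)$ *fits* the certificate if

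1. $Z(v)\subseteq X(v)$, and
2. $X(v)\cap Z(v')\ne\emptyset$ for every edge $vv'$ owned by $v'$.

Whether one label fits does not depend on the other labels. If all labels fit the same certificate, the labeling is good.

**Lemma 4.** *Suppose $G$ has at most $k$ vertices on each side and $|H|\le r+1$. In time $2^{O(E)}$ we can list certificates such that, for every good labeling, all its labels fit one certificate on the list.*

*Proof.* Fix a good labeling $X$, and note that $|H|\le2kq$.

**Constructing a certificate.** Order $H$ greedily as $h_1,h_2,\dots$. At stage $i$, choose an unused element $h_i$ that witnesses as many previously unwitnessed edges as possible, and let $F_i$ be the set of these edges. The sets $F_i$ partition the edges, and their sizes are nonincreasing. Hence $|F_i|\le k$ for $i>k$.

For $i>k$, let $M_i$ be a maximal matching in $F_i$. Put $Z=Z_0\cup Z_1$, where
$$Z_0=\{(v,h_i):i\le k,\ h_i\in X(v)\},\qquad Z_1=\{(v,h_i):i>k,\ M_i\text{ covers }v\}.$$
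Every edge of $F_i$ has an end $v$ with $(v,h_i)\in Z$. Make that end its owner. All labels of $X$ fit this certificate.

**Bounding $Z_1$.** The indices with $|F_i|\le k/q^2$ contribute at most $2k^2/q$ to $\sum_i|M_i|$. Put $z=q^{\varepsilon/2}$. All other indices $i>k$ lie in the sets
$$I_j=\{i>k:\ kz^{-j}<|F_i|\le kz^{1-j}\},\qquad 1\le j\le\lceil4/\varepsilon\rceil .$$
Fix a nonempty $I=I_j$ with least element $i_0$, and let $M=\bigcup_{i\in I}M_i$. At stage $i_0$, all edges of $M$ were unwitnessed and all $h_i$ with $i\in I$ were unused. So each such $h_i$ witnesses at most $|F_{i_0}|\le z|F_i|$ edges of $M$.

Call $(i,e)$ a *conflict* if $i\in I$, $e\in M\setminus M_i$, and $M_i$ covers both ends of $e$. In that case $h_i$ witnesses $e$. Thus there are at most $z\sum_{i}|F_i|\le zk^2$ conflicts.

Distribute the edges of each $M_i$ among $\lceil z^2\rceil$ parts, independently and uniformly. In a conflict $(i,e)$, the ends of $e$ lie on two different edges of $M_i$. These land in the same part with probability at most $z^{-2}$. Fix an outcome in which this happens for at most $k^2/z$ conflicts, and delete the edge $e$ of each such conflict from $M$.

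In the graph formed by the remaining edges of $M$, every part is an induced matching. There are at most $2kq\lceil z^2\rceil\le4kq^{1+\varepsilon}$ parts. By Lemma 2(b),
$$|M|\le 8\,\mathrm{RS}(k,kq^{1+\varepsilon})+k^2/z .$$
Summing over $j$ gives $|Z_1|\le\mu$, where
$$\mu=4k^2/q+2\lceil4/\varepsilon\rceil\big(8\,\mathrm{RS}(k,kq^{1+\varepsilon})+k^2/z\big).$$
Since $\log q=O(z)$ and $z\le q$, we have $\mu\log q=O(E)$.

**Listing certificates.** We use the inequality
$$\sum_{j\le y}\binom xj\le q^y(1+1/q)^x\le q^y\exp(x/q).$$
It gives at most $q^k\exp(2k)$ choices for the set of the first (at most) $k$ elements of $H$. There are then at most $2^{2k^2}$ choices for $Z_0$. As $|V\times H|\le4k^2q$, there are at most $q^\mu \exp(4k^2)$ choices for $Z_1$. Finally, there are at most $2^{k^2}$ choices of owners. The product is $2^{O(E)}$.

To list these certificates we need the value of $\mathrm{RS}(k,kq^{1+\varepsilon})$. We compute it in time $2^{O(k^2)}$ by trying every bipartite graph and running a dynamic program over its edge subsets. ∎

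We now apply this to partial plans. For a node $i$ and $T\subseteq S$, let $\mathcal P(i,T)$ be the set of maps $T\to U_i$ that respect the lists and the constraints within $T$. A *completion* of such a map $\pi$ is a map $\sigma:S\setminus T\to U\setminus U_i$ for which $\pi\cup\sigma$ is valid. For $\mathcal Q\subseteq\mathcal P\subseteq\mathcal P(i,T)$, we say that $\mathcal Q$ *represents* $\mathcal P$ if every completion of a member of $\mathcal P$ also completes a member of $\mathcal Q$. This relation is transitive.

**Lemma 5.** *Given $\mathcal P\subseteq\mathcal P(i,T)$, we can find a subfamily of size $2^{O(E)}$ that represents it, in time $(|\mathcal P|+1)2^{O(E)}$.*

*Proof.* Let $G$ have vertices $s^-$ and $s^+$ for each step $s$. For each arc from $s$ to $s'$ with exactly one end in $T$, join $s^-$ to $(s')^+$. Put $H=\mathcal B_i$. Assigning a user $u$ to $s$ determines the two labels
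$$X(s^-)=\{h\in H:u\le h\},\qquad X(s^+)=\{h\in H:h\le u\}.$$
For each certificate listed by Lemma 4, retain one member of $\mathcal P$ all of whose labels fit it, if there is one.

Suppose $\sigma$ completes $\pi\in\mathcal P$. By Lemma 1, the labeling of $\pi\cup\sigma$ is good, so it fits a listed certificate. Some $\pi'$ was retained for that certificate. All labels of $\pi'\cup\sigma$ fit it too, so that labeling is good. By Lemma 1, $\pi'\cup\sigma$ satisfies all arcs between $T$ and $S\setminus T$. It satisfies the edges between these sets because $\pi'$ and $\sigma$ have disjoint images. Every other requirement involves only $\pi'$ or only $\sigma$, and so holds. ∎

*Proof of Theorem 1.* Working upwards, we compute for all $i$ and $T$ a family $\mathcal Q(i,T)$ of size $2^{O(E)}$ that represents $\mathcal P(i,T)$.

**$i$ is a leaf.** Here $U_i=\emptyset$. The family consists of the empty map if $T=\emptyset$, and is empty otherwise.

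**$i$ is an introduce node with child $j$.** Here $U_i=U_j$, so we copy the families of $j$.

**$i$ is a join node with children $j,j'$.** Here $U_i$ is the disjoint union of $U_j$ and $U_{j'}$. For each $T'\subseteq T$, form all unions of a member of $\mathcal Q(j,T')$ and a member of $\mathcal Q(j',T\setminus T')$. Keep those that lie in $\mathcal P(i,T)$.

These unions represent $\mathcal P(i,T)$. Indeed, let $\sigma$ complete $\pi$, and split $\pi$ into maps $\pi_1$ and $\pi_2$ with images in $U_j$ and $U_{j'}$. Then $\pi_2\cup\sigma$ completes $\pi_1$ at $j$, so it completes a stored map $\pi_1'$. Next, $\pi_1'\cup\sigma$ completes $\pi_2$ at $j'$, so it completes a stored map $\pi_2'$. Thus $\sigma$ completes $\pi_1'\cup\pi_2'$. We shrink the family of unions using Lemma 5.

**$i$ is a forget node with child $j$.** Here $U_i=U_j\cup\{u\}$ for the forgotten user $u$. We proceed as at a join node, with $\pi_2$ the map sending all of $T\setminus T'$ to $u$. Only the first replacement is needed.

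Each node takes time $2^{O(E)}$. At the root $i$ we have $U_i=U$, so a valid plan exists exactly when $\mathcal Q(i,S)\ne\emptyset$. ∎

## 5 Hardness

Call an integer function $r(k)$ *admissible* if it is computable in time polynomial in $k$, and $r(k)\ge156$ and $r(k+1)\le2r(k)$ for all $k$. This allows constant, polynomial and exponential growth.

**Theorem 2.** *Assume ETH. For every $\varepsilon\in(0,1)$ there is $c>0$ such that, for every admissible $r$, the instances of* WSP$(<)$ *with $k$ steps and reduced graph of treewidth at most $r(k)$ cannot be solved in time*
$$2^{\,c\,E_{1-\varepsilon}(k,r(k))}\,n^{O(1)} .$$
*This holds even if each user is authorized for at most one step, every chain has at most five users, and a vertex cover of the reduced graph of size at most $r(k)$ is given.*

The proof is in the appendix. A vertex cover $H$ gives a path decomposition of width at most $|H|$, with bags $H\cup\{u\}$. So the theorem also applies to algorithms that are given a decomposition.

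We say that the *best exponent is $\Theta(g)$* if, given a decomposition, time $2^{O(g)}n$ is achievable and time $2^{o(g)}n^{O(1)}$ is not.

**Corollary 1.** *Assume ETH, let $r$ be admissible, and put $c_1=c_0/3$. The best exponent for* WSP$(=,\ne,<)$ *is:*

*(a) $\Theta(kr)$ if $r\le k$ for all large $k$;*

*(b) $\Theta(k^2)$ if $k\le r\le k2^{c_1\log^*k}$ for all large $k$;*

*(c) $\Theta(k^2\log r)$ if $r\ge k^{1+\delta}$ for some fixed $\delta>0$ and all large $k$.*

*Proof.* Apply both theorems with $\varepsilon=1/2$. In (a), $q=1$. In (b), Lemmas 2(b) and 3(a) give
$$\mathrm{RS}(k,kq^{3/2})\log q\le2q^{5/2}\,\mathrm{RS}(k,k)\le2k^2 .$$
In (c), we have $\log q=\Theta(\log r)$ and $kq^{1/2}\ge k^{1+\delta/2}$, so Lemmas 2(a) and 3(b) apply. ∎

The same reduction also works when $k$ is fixed and $r$ grows. The appendix proves the following.

**Corollary 2.** *Assume ETH. There is $c>0$ such that, for every sufficiently large fixed $k$,* WSP$(<)$ *with $k$ steps cannot be solved in time $O(r^{ck^2}n^{ck})$, where $r$ is the width of a given decomposition. In particular, there is no $f(k)\,r^{o(k^2)}n^{o(k)}$ algorithm.*

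For general orders, this removes the logarithm from the lower bound of [8]. That bound also holds when the transitive closure of $D$ is 2-degenerate, a restriction that we do not retain.

We cannot show that $E_{1-\varepsilon}$ and $E_{1+\varepsilon}$ have the same order for every $r$. They do have the same order on most of the intermediate range, measured on a doubly logarithmic scale, whatever the true behavior of $\mathrm{RS}$.

**Proposition 1.** *Fix $k\ge4$ and $\varepsilon\in(0,1)$. Parametrize the real interval $2k\le r\le k^2$ by $x=\log\log(r/k)\in[0,\log\log k]$. Then $E_{1+\varepsilon}\le4E_{1-\varepsilon}$ for all but a fraction at most $\log\frac{1+\varepsilon}{1-\varepsilon}$ of the values of $x$.*

*Proof.* For real $x$, put $g(x)=\max\{\mathrm{RS}(k,k2^{2^x})/k^2,\ 1/\log k\}$. In the stated interval,
$$E_\gamma\le k^2\big(1+2^xg(x+\log\gamma)\big)\le2E_\gamma .$$
Hence, at any exceptional $x$,
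$$\log g(x+\log(1+\varepsilon))-\log g(x+\log(1-\varepsilon))>1 .$$
The function $\log g$ is nondecreasing, with total increase at most $\log\log k$. So the left side is nonnegative, and its integral over all $x$ is at most $\log\frac{1+\varepsilon}{1-\varepsilon}\cdot\log\log k$. ∎

## 6 Concluding Remarks

Under ETH, the exponent $kr$ of Crampton et al. is optimal up to a constant factor for admissible $r\le k$. This holds for shallow hierarchies, with seniority constraints alone, and with vertex cover in place of treewidth. For $r>k$, the additional cost is controlled from both sides by the density of Ruzsa–Szemerédi graphs. The plateau at $k^2$ lasts at least until $r=k2^{\Omega(\log^*k)}$ and ends before $r=k^{1+\delta}$, for every fixed $\delta>0$.

Two questions remain. The first is whether the $\varepsilon$ can be removed by using a more refined extremal function. The second concerns fixed $r$. For large $r$, the best base $b_r$ in a running time $b_r^k\,n^{O(1)}$ is $2^{\Theta(r)}$ under ETH, and it would be interesting to find the constant in this exponent.

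## Appendix A. Proof of Theorem 2

A *formula* is a CNF formula in which each clause has between one and three literals, on distinct variables, and each variable occurs in between one and three clauses. Its *size* $N$ is the number of variables plus the number of clauses. By sparsification [14] and the standard reduction of occurrences [21], ETH gives a constant $\xi>0$ such that satisfiability of formulas cannot be decided in time $O(2^{\xi N})$.

A *$(k,r)$-instance* is an instance of WSP$(<)$ with $k$ steps and the following structure.

- The users form at most five layers, and every arc of $D$ goes from one layer to the next.
- A given set of at most $r$ users, the *hubs*, meets every arc.
- Hubs are authorized for no step. Every other user is authorized for exactly one.

Any digraph layered in this way is the reduced graph of its reachability order. If a construction uses fewer than $k$ steps, we add unconstrained steps, each with its own isolated user.

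We give two reductions, one for each term of $E_{1-\varepsilon}$. Both start from the following coloring. An *occurrence* is a pair consisting of a variable and a clause containing it. Its *type* is the ordered pair of their colors.

**Lemma 6.** *Let $p\ge13$ and $\ell=\lceil54N/p^2\rceil$. In polynomial time we can color the variables and clauses of a formula of size $N$ with colors from $[p]$ so that:*

*(i) variables sharing a clause have different colors, as do clauses sharing a variable;*

*(ii) at most $\ell$ occurrences have any one type.*

*Proof.* If $N\le p$, use distinct colors. Otherwise, first color the variables greedily, using each color at most $\lceil2N/p\rceil\le3N/p$ times. At each stage at most $p/2$ colors are full and at most six are excluded by (i), so a color is available. Each variable color then has at most $9N/p$ occurrences.

Now color the clauses greedily. For each variable color $\alpha$, at most $9N/(p\ell)\le p/6$ types $(\alpha,\beta)$ already have $\ell$ occurrences. The variables of the next clause therefore exclude at most $p/2$ colors $\beta$, and (i) excludes at most six more. Choose any remaining color. The variables of the clause have distinct colors, so each type gains at most one occurrence. ∎

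The first reduction passes one bit along each constraint. The bit says which of the two ends supplies the witness.

**Lemma 7.** *Let $k,r\ge156$ and $m=\min\{k,r\}$. A formula of size $N\le km/10^4$ can be transformed, in time $(k2^m)^{O(1)}$, into an equivalent $(k,r)$-instance with at most $2^m$ users per step.*

*Proof.* Apply Lemma 6 with $p=\lfloor m/12\rfloor$. Then $p\ge13$ and $p\ge m/13$.

**Steps.** Say that two variables *clash* if they have occurrences of the same type. A variable clashes with at most $3(\ell-1)$ others. We can therefore split each color class of variables greedily into at most $3\ell$ *groups* with no clashes. Do the same for clauses. Together with (i), this ensures that the occurrences at any one group have distinct types. In particular, each group has at most $p$ occurrences.

The groups are the steps. Their number is at most
$$6p\ell\le324N/p+6p\le4212N/m+k/2\le k .$$
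For each occurrence, with its variable in group $a$ and its clause in group $b$, add the constraint $(<,a,b)$.

**Users.** The hubs are $x_1,\dots,x_p,y_1,\dots,y_p$.

A variable group $a$ of color $\alpha$ has one user $(a,\sigma)$ for each truth assignment $\sigma$ to its variables. This user has an arc to $x_\alpha$. It also has an arc to $y_\beta$ whenever $a$ has an occurrence of type $(\alpha,\beta)$ whose literal is true under $\sigma$.

A clause group $b$ of color $\beta$ has one user $(b,\tau)$ for each selection $\tau$ of one occurrence from each of its clauses. This user has an arc from $y_\beta$. It also has an arc from $x_\alpha$ whenever $b$ has an occurrence of type $(\alpha,\beta)$ that $\tau$ does not select.

There are $2p\le r$ hubs, and each step has at most $2^p$ users.

**Correctness.** Consider an occurrence $o$ of type $(\alpha,\beta)$ between $a$ and $b$. The only hubs that can lie between $(a,\sigma)$ and $(b,\tau)$ are $x_\alpha$ and $y_\beta$. Recall that $o$ is the only occurrence of its type at either group. So $x_\alpha$ lies between the two users exactly when $o$ is not selected, and $y_\beta$ does exactly when its literal is true. A plan that respects the lists is therefore valid exactly when every selected literal is true. ∎

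The second reduction passes many bits along each constraint. It must work with an extremal graph about which we know nothing except its density, so we first turn such a graph into a routing network.

We use the Beck–Fiala theorem [4] in the following form. Suppose that finitely many objects have rational weights in $[0,1]$, and that each object belongs to at most $\Delta$ sets of a given family. Then the weights can be rounded to $0$ or $1$ in polynomial time so that the total weight of each set changes by less than $\Delta$.

**Lemma 8.** *Let $p$ exceed a sufficiently large absolute constant, and suppose that $\rho=\mathrm{RS}(p,t)/p^2\ge p^{-1/4}$. In time $2^{O(p^2)}$ we can construct disjoint sets $A,B,C$ of sizes $p,2p,p$, a bipartite graph $G_1$ between $A$ and $B$, a bipartite graph $G_2$ between $B$ and $C$, and a path $abc$ for each $(a,c)\in A\times C$, such that:*

*(i) the edges of each $G_j$ are partitioned into at most $t$ induced matchings of $G_j$;*

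*(ii) $G_1\cup G_2$ has maximum degree at most $\rho p$;*

*(iii) every edge lies on at most $51/\rho$ of the chosen paths.*

*Proof.* Find an extremal graph for $\mathrm{RS}(p,t)$, with its partition, by exhaustive search as in Lemma 4. Let $d=\lfloor\rho p/2\rfloor\ge\rho p/4$.

**Equalizing degrees.** At each left vertex, divide the edges into bundles of exactly $d$ and discard the remainder. Fewer than $pd$ of the at least $2pd$ edges are discarded, so there are at least $p$ bundles. Keep exactly $p$, and give each its own left vertex. These vertices form $A$.

Split each right vertex into as few vertices of degree at most $d$ as possible. This produces at most $p+pd/d=2p$ vertices. Add isolated vertices to obtain $B$, and call the resulting graph $G_1$.

The matchings remain induced. Indeed, if a matching covers both ends of an edge of $G_1$, then it covered both ends of the corresponding original edge, and so contains that edge.

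**Joining two copies.** Let $G_2$ be a copy of $G_1$, with $C$ in place of $A$ and with $B$ permuted uniformly at random. For $a\in A$ and $c\in C$, the number $\nu(a,c)$ of common neighbors is hypergeometric with mean $\lambda=d^2/(2p)\ge\sqrt p/32$. It is below $\lambda/2$ with probability at most $\exp(-\lambda/8)$ [15, Theorem 2.10]. For large $p$, a union bound gives a permutation with
$$\nu(a,c)\ge d^2/(4p)\ge3\qquad\text{for all }a,c .$$
We find one by trying all $(2p)!$ permutations. All degrees are at most $2d\le\rho p$.

**Choosing paths.** Give each path $abc$ weight $3/\nu(a,c)$. The paths joining a given pair have total weight $3$. Each edge lies on at most $d$ paths, of total weight at most $12p/d\le48/\rho$.

Form one set of paths for each pair $(a,c)$ and one for each edge. Every path belongs to three sets, so we may round with $\Delta=3$. Each pair keeps at least one path, and each edge lies on fewer than $48/\rho+3\le51/\rho$ kept paths. Choose one kept path for each pair. ∎

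**Lemma 9.** *Given the network of Lemma 8 and a formula of size $N$, put $\ell=\lceil54N/p^2\rceil$ and $w=\lfloor51\ell/\rho\rfloor$. We can construct an equivalent $(4p,\,t2^{w+1})$-instance with at most $2^{51p\ell}$ users per step, in time polynomial in $N$, $t2^w$ and $2^{p\ell}$.*

*Proof.* Apply Lemma 6, identifying the variable colors with $A$ and the clause colors with $C$. Route each occurrence of type $(a,c)$ along the chosen path from $a$ to $c$.

For an edge $e$, let $V_e$ be the set of variables with an occurrence routed through $e$. For a vertex $v$, let $V_v$ be the union of $V_e$ over the edges at $v$. Then $|V_e|\le w$ and $|V_v|\le\rho pw\le51p\ell$. For an assignment $\sigma$ defined on $V_e$, let $\sigma[e]\in\{0,1\}^w$ list its values on $V_e$ in a fixed order, padded with zeros.

**Steps and users.** The steps are the vertices of the network. Step $v$ has a user $(v,\sigma)$ for each assignment $\sigma$ to $V_v$. For $v\in C$, we keep only the assignments that satisfy all clauses of color $v$. There is a hub $(M,y)$ for each matching $M$ in either partition and each $y\in\{0,1\}^w$.

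Let $e=vv'$ be an edge in matching $M$, where $v$ comes before $v'$ in the order $A,B,C$. Add the constraint $(<,v,v')$. For all users of these two steps, add the arcs
$$(v,\sigma)\to(M,\sigma[e])\qquad\text{and}\qquad(M,\sigma'[e])\to(v',\sigma').$$
This gives five layers and at most $2t\cdot2^w$ hubs.

**Correctness.** We claim that, for every edge $e=vv'$ as above,
$$(v,\sigma)<(v',\sigma')\iff\sigma[e]=\sigma'[e].\tag{2}$$
The implication from right to left is immediate. Conversely, a directed path between these users passes through a single hub $(M',y)$. The matching $M'$ belongs to the same graph $G_j$ as $e$ and covers both $v$ and $v'$. Since it is induced, it contains $e$. As $e$ is then its only edge at $v$ and at $v'$, we get $\sigma[e]=y=\sigma'[e]$.

By (2), the restrictions of a satisfying assignment form a valid plan. Conversely, given a valid plan, give each variable of color $a$ the value it receives at step $a$. By (2), this value is preserved along the route of each of its occurrences. Every clause of color $c$ is satisfied by the assignment at step $c$, and hence by the global assignment. ∎

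We now combine the two reductions. The parameter $\theta$ keeps the search for an extremal graph affordable.

**Lemma 10.** *Fix rationals $\varepsilon\in(0,1)$ and $\theta\in(0,1/4]$. There are constants $\eta>0$ and $k_0$, and a procedure that takes $k\ge k_0$, $r\ge156$ and a formula of size $N$, and either aborts or outputs an equivalent $(k,r)$-instance.*

*Write $E=E_{1-\varepsilon}(k,r)$. If $N\le\eta E$, the procedure does not abort, its output has at most $2k2^{E/k}$ users, and it takes time*
$$2^{O(\theta^2N)}+(k2^{E/k})^{O(1)},$$
*where the hidden constants do not depend on $\theta$.*

*Proof.* Put $K=432/\theta^2+2\cdot10^4$ and $\eta=\varepsilon/(102K)$, and let $k_0$ be large in terms of $\varepsilon$ and $\theta$.

If $N\le k\min\{k,r\}/10^4$, use Lemma 7. By (1), each step then has at most $2^{E/k}$ users.

Otherwise, put $p=\lfloor\theta k\rfloor\ge\theta k/2$ and $t=\lfloor kq^{1-\varepsilon}\rfloor$, and compute $\rho$, $\ell$ and $w$ as in Lemmas 8 and 9. Abort if $\rho<p^{-1/4}$ or $t2^{w+1}>r$. If neither holds, apply those two lemmas. Since $4p\le k$, this gives an equivalent $(k,r)$-instance.

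Suppose that we are in this second case and that $N\le\eta E$. Then
$$E>\frac{k\min\{k,r\}}{10^4\eta}\ge2k\min\{k,r\},$$
so $r>k$. Put $\rho_0=\mathrm{RS}(k,t)/k^2$ and $\Lambda=\rho_0\log q$. Then $E=k^2(1+\Lambda)$ and $\Lambda>1$, whence
$$10^{-4}<N/k^2\le2\eta\Lambda.\tag{3}$$

By Lemma 2(c), $\rho\ge\rho_0$. If $q^{1-\varepsilon}\ge k$, then $\rho_0=1$. If not, then $\rho_0>1/\log q>(1-\varepsilon)/\log k$. In both cases $\rho\ge p^{-1/4}$ for $k\ge k_0$.

Next, (3) gives
$$\ell\le\frac{216N}{\theta^2k^2}+1\le K\eta\Lambda=\frac{\varepsilon\Lambda}{102}.$$
Therefore $w+1\le2w\le102\ell/\rho_0\le\varepsilon\log q$, and so $t2^{w+1}\le kq=r$. Thus the procedure does not abort. Each step has at most $2^{51p\ell}\le2^{k\Lambda}\le2^{E/k}$ users. Building the network takes time $2^{O(p^2)}$, which is $2^{O(\theta^2N)}$ by (3).

In both cases there are at most $r\le kq\le k2^{E/k}$ hubs, by (1). Also $N\le E\le k2^{E/k}$. The bounds on size and time follow. ∎

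**Proof of Theorem 2.** Choose $\theta$ so that the first term of the running time in Lemma 10 is at most $2^{\xi N/2}$. Take the resulting $\eta$ and $k_0$, and put $c=\xi\eta/64$. Let $r$ be admissible, and write $E(k)=E_{1-\varepsilon}(k,r(k))$.

We first check that
$$E(k+1)\le32E(k).\tag{4}$$
The first term of $E$ grows by a factor of at most $4$. Let $R\log q$ and $R'\log q'$ be the second terms at $k$ and $k+1$. We have $q'\le2q$, so Lemma 2 gives $R'\le4\,\mathrm{RS}(k,4kq^{1-\varepsilon})\le32R$. If $q'=1$, there is nothing more to prove. Otherwise $r(k)>k/2$, so $R'\le4k^2\le8k\min\{k,r(k)\}$. Hence
$$R'\log q'\le R'\log q+R'\le32R\log q+8k\min\{k,r(k)\},$$
which proves (4).

Suppose that an algorithm with the stated running time exists, and take a formula of large size $N$. For each $k$ with $k_0\le k\le\lceil N/\eta\rceil$, start a process that runs Lemma 10 with $r=r(k)$ and then runs the algorithm on its output. Interleave these $O(N)$ processes and return the first answer. Any answer is correct.

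Let $k^*$ be the least $k\ge k_0$ with $\eta E(k)\ge N$. It lies in our range because $E(k)\ge k$, and it tends to infinity with $N$. By (4), $E(k^*)\le32N/\eta$. The process for $k^*$ therefore builds an instance with at most $2k^*2^{E(k^*)/k^*}=2^{o(N)}$ users, and answers within time $2^{\xi N/2+o(N)}$. The total time is $O(2^{\xi N})$, contradicting ETH. ∎

**Proof of Corollary 2.** Take $\varepsilon=1/2$, choose $\theta$, $\eta$ and $k_0$ as above, and put $c=\xi\eta/4$. Fix $k\ge k_0$. Given a formula of large size $N$, put $j=\lceil N/(\eta k^2)\rceil$ and $r=k2^j$. Then $kq^{1/2}\ge k^2$, so $E=k^2(1+j)$ lies between $N/\eta$ and $N/\eta+2k^2$.

Lemma 10 applies and takes time $2^{\xi N/2}+2^{O(N/(\eta k))}$. This is $O(2^{\xi N/2})$ if $k$ is sufficiently large. For fixed $k$, both $r^{k^2}$ and $n^k$ are $O(2^{N/\eta})$. An $O(r^{ck^2}n^{ck})$ algorithm would therefore decide the formula in time $O(2^{\xi N/2})$, contradicting ETH. ∎
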